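\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\def\RR{\mathbb{R}}
\def\Rd{\mathbb{R}^d}
\def\CC{\mathbb{C}}
\def\ZZ{\mathbb{Z}}
\def\EE{\mathbb{E}}
\def\vx{\boldsymbol{x}}
\def\vy{\boldsymbol{y}}
\def\vz{\boldsymbol{z}}
\def\vw{\boldsymbol{w}}
\def\vc{\boldsymbol{c}}
\def\vm{\boldsymbol{m}}
\def\ve{\boldsymbol{e}}
\def\vt{\boldsymbol{t}}
\def\vxi{\boldsymbol{\xi}}
\def\vzero{\boldsymbol{0}}
\def\ud{\mathrm{d}}
\def\Banach{\mathcal{B}}
\def\Leb{\mathrm{L}}
\def\Cont{\mathrm{C}}
\def\eps{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}

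\begin{document}

\title{A Representer Theorem with Optimal Error Bounds for Support Vector Machines in Reproducing Kernel Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we strengthen the representer theorem of Fasshauer, Hickernell and Ye for support vector machines in uniformly convex reproducing kernel Banach spaces. Their theorem gives the form of the solution. We show that, for random data points, the same solution is accurate on the whole domain. If the space is uniformly convex of power type $\gamma$ and consists of H\"older functions of order $\alpha$ in $d$ variables, then $N$ points give the $\Leb_r$ error $N^{-\alpha/d-1/\gamma}$ for every $r<\gamma$, with no logarithmic factor. In the $p$-norm spaces induced by positive definite functions one may take $\gamma=2$ for all $1<p<\infty$. For Mat\'ern functions we obtain the exact order of the error for all $p$ and all $1\le r\le\infty$, and the minimax rate for noisy data. When $r<2$, no method and no choice of points has a better order. When $p>2$, the solution is more accurate by a power of $N$ than every support vector machine in a Hilbert space and every method based on a grid.
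\end{abstract}

\section{Introduction}

Two kinds of theorems support the use of kernels in scattered data approximation and machine learning. Representer theorems reduce a minimization problem in a function space to finitely many coefficients, and error bounds show that the minimizer is close to the function which produced the data. For reproducing kernel Hilbert spaces (RKHSs) both can be found in the books~\cite{SC,Wendland}. For the reproducing kernel Banach spaces (RKBSs) introduced in~\cite{ZXZ}, the first kind is much better developed than the second.

Given training data $D:=\{(\vx_j,y_j)\}_{j=1}^N$, a loss function $L$ and a regularization function $R$, the support vector machine (SVM) in an RKBS $\Banach$ minimizes
\begin{equation}\label{e:svm}
T_{D,L,R}(f):=\sum_{j=1}^NL(\vx_j,y_j,f(\vx_j))+R(\norm{f}_{\Banach}),\quad f\in\Banach.
\end{equation}
Fasshauer, Hickernell and Ye~\cite[Theorem~4.2]{FHY} prove that, if $\Banach$ is uniformly convex and smooth, then the dual element of the solution $s_{D,L,R}$ is a combination of the kernel centered at the data points. In the space $\Banach_{\Phi}^p(\Rd)$ that they build from a positive definite function $\Phi$, this becomes the explicit formula \cite[Theorem~5.4]{FHY}
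\begin{equation}\label{e:explicit}
s_{D,L,R}(\vx)=(2\pi)^{-d/2}\int_{\Rd}\hat{\Phi}(\vxi)^{p-1}\sum_{j=1}^Nc_je^{i(\vx-\vx_j)^T\vxi}
\Big|\sum_{l=1}^Nc_le^{-i\vx_l^T\vxi}\Big|^{p-2}\ud\vxi.
\end{equation}
They report from experiments that $p=4$ is more accurate than $p=2$, but their theorems contain no error bound. The representation has since been extended to Mercer kernels~\cite{XY}, tensor kernels~\cite{SS} and more general Banach spaces~\cite{Unser,WX}. Consistency is studied in~\cite{CSV}, and interpolation errors for a class of multi-kernels in~\cite{Ye}.

In this paper we add the missing conclusion to both theorems of~\cite{FHY}. Let the data points be drawn independently from a bounded domain $\Omega\subset\Rd$. Theorem~\ref{t:main} shows that, with high probability,
\begin{equation}\label{e:intro}
\norm{f-s_{D,L,R}}_{\Leb_r(\Omega)}^r\le C\,T_{D,L,R}(f),\quad\text{for all }f\in\Banach.
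\end{equation}
This holds simultaneously for all data values and all $L$ and $R$ with $L(\vx,y,t)\ge\abs{y-t}^r/N$ and $R(t)\ge(\eps_{N,r}t)^r$. The number $\eps_{N,r}$ also bounds the error of minimum norm interpolation. If $\Banach$ is uniformly convex of power type $\gamma$ and is embedded into the H\"older space of order $\alpha$, then
\[
\eps_{N,r}\asymp N^{-\alpha/d-1/\gamma}\quad\text{for }r<\gamma,\qquad
\eps_{N,r}\asymp\Big(\frac{\log N}{N}\Big)^{\alpha/d+1/r}\quad\text{for }r\ge\gamma.
\]
Smoothness alone gives no more than $N^{-\alpha/d}$. Thus uniform convexity, which serves in~\cite{FHY} to produce the solution, also improves its accuracy by a power of $N$.

In Section~\ref{s:PDF} we show that the function~\eqref{e:explicit} obeys such bounds with $\gamma=2$ for every $\Phi$ and every $p$ admitted in~\cite{FHY} (see Theorem~\ref{t:PDF}). Section~\ref{s:Matern} proves that they are sharp for the Mat\'ern functions, for all $p$ and $r$ and including the logarithms (see Theorem~\ref{t:Matern}). Corollary~\ref{c:minimax} does the same for noisy data. According to Theorem~\ref{t:compare}, for $p>2$ every SVM in an RKHS loses a power of $N$ on $\Banach_{\Phi}^p(\Rd)$. This gives a rigorous counterpart to the experiments in~\cite{FHY}.

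The closest earlier error bounds are of three types.

First, for $p\ge2$ the Mat\'ern spaces are embedded into the Sobolev space $W_p^{\alpha+d/p}$ \cite[Corollary~5.3]{FHY}. One can then use sampling inequalities~\cite{NWW} or the sharp results of Krieg and Sonnleitner~\cite{KS} on random points. This gives at best $N^{-\alpha/d-1/p}$ where we obtain $N^{-\alpha/d-1/2}$. The absence of the logarithm below a critical $r$ was discovered in~\cite{KS} for Sobolev spaces. That proof uses the local structure of the Sobolev norm, which a general RKBS does not have.

Second, periodic spaces with weighted $\ell_q$ Fourier coefficients are treated by sparse recovery in~\cite{ABG,MSU}, with the right power of $N$ but additional logarithms. In one variable the $\Leb_2$ bound of \cite[Section~4.3]{ABG} is $(\log^3N/N)^{\alpha+1/2}$. The order $N^{-\alpha/d-1/2}$ is known for $\ell_q$-ellipsoids when function values are replaced by Gaussian measurements~\cite{HPS}. A gain of the same kind for entropy numbers goes back to~\cite{CHK}.

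Third, empirical $r$th moments on uniformly convex bodies are estimated for $r\ge\gamma$ in~\cite{DKM,GMPT,GR}. The case $r\ge\gamma$ of our Lemma~\ref{l:sampling} is a one-sided relative of those results, and we do not claim the single logarithm there as a new phenomenon. The main new case is $r<\gamma$. Discretizing a finite-dimensional subspace does not give it, because with independent points that step costs a logarithm even for $r<2$ (see~\cite{DK}).

\begin{remark}
Our proof uses the double sample of~\cite{VC} and the idea of sample compression~\cite{LW}. Compression by means of a convex potential is used for covering numbers in~\cite{Zhang}, and at several thresholds in~\cite{BIK}. What we add is to let the spatial resolution vary with the height of the level set being coded. The cost of coding the local polynomial part of a function is then absorbed by its own $\Leb_r$ norm, and this removes the logarithm.
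\end{remark}

\section{Uniformly Convex Banach Spaces}\label{s:Banach}

This section collects the facts about uniform convexity that we need. Complex spaces are regarded here as real ones.

\begin{definition}
Let $2\le\gamma<\infty$ and $\kappa>0$. A seminorm $\abs{\cdot}$ is \emph{$(\gamma,\kappa)$-convex} if
\begin{equation}\label{e:convex}
\Big|\frac{f+g}{2}\Big|^{\gamma}+\kappa\Big|\frac{f-g}{2}\Big|^{\gamma}\le\frac{\abs{f}^{\gamma}+\abs{g}^{\gamma}}{2},\quad\text{for all }f,g.
\end{equation}
\end{definition}

A Hilbert seminorm is $(2,1)$-convex. The norm of $\Leb_q$ is $(2,q-1)$-convex for $1<q\le2$ and $(q,1)$-convex for $2\le q<\infty$ (see~\cite{BCL}). By a theorem of Pisier~\cite{Pisier}, every uniformly convex Banach space has an equivalent norm which is $(\gamma,\kappa)$-convex for some $\gamma$ and $\kappa$. Property~\eqref{e:convex} passes to multiples and to quotients of a seminorm. Raising it to the power $r/\gamma$ shows that a $(\gamma,\kappa)$-convex seminorm is $(r,\kappa^{r/\gamma})$-convex for each $r\ge\gamma$.

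The following lemma approximates a vector, at all scales at once, by vectors whose dual coefficients lie on a lattice.

\begin{lemma}\label{l:round}
Let $V$ be a subspace of $\RR^n$ with a $(\gamma,\kappa)$-convex norm $\norm{\cdot}_V\ge\norm{\cdot}_{\ell_\infty}$. Let $\beta:=2^{1/(\gamma-1)}$ and $\lambda_l:=\lambda_0\beta^l$ with $\lambda_0>0$. Then there are maps $Z_l:\ZZ^n\to V$, $l\ge1$, with $Z_l(\vzero)=\vzero$ and the following property. For every $\vz\in V$ there are $\vm_l\in\ZZ^n$ such that
\[
\norm{\vz-Z_l(\vm_l)}_{\ell_\infty}\le2\lambda_l\ \text{ for all }l\ge1,\qquad
\sum_{l\ge1}\lambda_l^{\gamma}\norm{\vm_l}_{\ell_1}\le C\norm{\vz}_V^{\gamma},
\]
where $C$ depends only on $\gamma$ and $\kappa$.
\end{lemma}

\begin{proof}
Put $\kappa':=2^{1-\gamma}\kappa$. For $\vc\in\RR^n$ let
\begin{equation}\label{e:Psi}
\Psi(\vc):=\max_{\vw\in V}\left(\vc^T\vw-\norm{\vw}_V^{\gamma}\right),
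\end{equation}
and let $\vw(\vc)$ be a maximizer. Comparing $\vw(\vc)$ with $(\vw+\vw(\vc))/2$ and using~\eqref{e:convex}, we get
\[
\vc^T\vw-\norm{\vw}_V^{\gamma}\le\Psi(\vc)-\kappa'\norm{\vw-\vw(\vc)}_V^{\gamma},\quad\vw\in V.
\]
Hence the maximizer is unique, and $\vw(\vzero)=\vzero$. Since the norm dominates each coordinate, for the $j$th unit vector $\ve_j$ and $t\in\RR$ we also get
\begin{equation}\label{e:smooth}
\Psi(\vc+t\ve_j)\le\Psi(\vc)+t\,w_j(\vc)+\sup_{a\ge0}\left(\abs{t}a-\kappa'a^{\gamma}\right).
\end{equation}
For $l\ge0$ let $t_l:=\kappa'\lambda_l^{\gamma-1}$ and $Z_l(\vm):=\vw(t_l\vm)$. If $\abs{t}=t_l$, then the supremum in~\eqref{e:smooth} is at most $t_l\lambda_l$, because the expression is negative for $a>\lambda_l$.

Now fix $\vz\in V$ and put $\Delta(\vc):=\norm{\vz}_V^{\gamma}+\Psi(\vc)-\vc^T\vz\ge0$. Let $\vc_l=t_l\vm_l$ minimize $\Delta(\vc)+\lambda_l\norm{\vc}_{\ell_1}$ over the lattice $t_l\ZZ^n$, and call the minimum $v_l$. Then $0\le v_l\le\Delta(\vzero)=\norm{\vz}_V^{\gamma}$. Comparing $\vc_l$ with $\vc_l\pm t_l\ve_j$ by means of~\eqref{e:smooth} gives
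\[
0\le\mp t_l\left(z_j-w_j(\vc_l)\right)+2t_l\lambda_l,
\]
which is the first assertion. Since $t_l=2t_{l-1}$, the vector $\vc_l$ is admissible at level $l-1$. Therefore
\[
v_l-v_{l-1}\ge(\lambda_l-\lambda_{l-1})\norm{\vc_l}_{\ell_1}=(1-\beta^{-1})\kappa'\lambda_l^{\gamma}\norm{\vm_l}_{\ell_1}.
\]
Summation over $l\ge1$ gives the second assertion.
\end{proof}

\section{Reproducing Kernel Banach Spaces and Their Moduli}\label{s:RKBS}

We use the terminology of \cite[Definition~4.1]{FHY}. A right-sided RKBS is a Banach space $\Banach$ of functions $f:\Omega_1\to\CC$, where $\Omega_1\subseteq\Rd$, whose dual $\Banach'$ is identified with a space of functions on a set $\Omega_2$. Its kernel $K:\Omega_2\times\Omega_1\to\CC$ satisfies $K(\cdot,\vx)\in\Banach'$ and $f(\vx)=\langle f,K(\cdot,\vx)\rangle_{\Banach}$. If $\Banach$ is smooth, the \emph{dual element} of $f$ is the unique $f^{\ast}\in\Banach'$ with $\langle f,f^{\ast}\rangle_{\Banach}=\norm{f}_{\Banach}^2=\norm{f^{\ast}}_{\Banach'}^2$.

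\subsection{The Representer Theorem}

We call $L:\Omega_1\times\CC\times\CC\to[0,\infty)$ and $R:[0,\infty)\to[0,\infty)$ \emph{admissible} if each $L(\vx,y,\cdot)$ is convex and $R$ is convex and strictly increasing.

\begin{theorem}[{\cite[Lemma~4.1 and Theorem~4.2]{FHY}}]\label{t:FHY}
Let $\Banach$ be a uniformly convex and smooth right-sided RKBS, and let $X=\{\vx_1,\ldots,\vx_N\}\subseteq\Omega_1$. For each $f\in\Banach$ there is a unique function $s_{f,X}\in\Banach$ of least norm which agrees with $f$ on $X$. For all data values and all admissible $L$ and $R$, the functional~\eqref{e:svm} has a minimizer $s_{D,L,R}$. The dual elements of $s_{f,X}$ and $s_{D,L,R}$ are linear combinations of $K(\cdot,\vx_1),\ldots,K(\cdot,\vx_N)$.
\end{theorem}

In~\cite{FHY} the functions $K(\cdot,\vx_j)$ are assumed to be linearly independent. In general one passes to a maximal independent subfamily, since the values at its centers determine the others. The minimizer $s_{D,L,R}$ is unique if $R$ is strictly convex. Otherwise our statements apply to every minimizer.

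\subsection{Measuring Smoothness by Local Polynomials}

From now on $\Omega\subseteq\Omega_1$ is a bounded open set with an interior cone condition, and $\rho$ is a probability measure on $\Omega$ whose Lebesgue density lies between two positive constants. We write
\[
\norm{f}_r:=\Big(\int_{\Omega}\abs{f}^r\ud\rho\Big)^{1/r},\quad
\norm{f}_{\infty}:=\sup_{\Omega}\abs{f},\quad
\norm{f}_{r,X}:=\Big(\frac1N\sum_{j=1}^N\abs{f(\vx_j)}^r\Big)^{1/r}.
\]
\emph{Random data points} are $N\ge3$ independent points with distribution $\rho$. We assume that $\Banach$ is separable, that its elements are continuous on $\Omega$, and that
\[
C_K:=\sup_{\vx\in\Omega}\norm{K(\cdot,\vx)}_{\Banach'}<\infty.
\]
The letters $C$ and $c$ denote positive constants, and $\asymp$ denotes equality up to such constants. They may depend on the space, on $\Omega$ and $\rho$, and on fixed parameters, but never on $N$, $h$, $f$, the data, $L$ or $R$.

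Fix an integer $k\ge1$ and let $0<h\le1$. Consider the half-open cubes $Q$ of the grid $h\ZZ^d$ which meet $\Omega$. By the cone condition (see \cite[Lemma~3.7]{Wendland}), we can choose for each $Q$ a ball $U_Q\subset\Omega$ of radius $ch$ within distance $h$ of $Q$. On $Q\cap\Omega$ let $P_hf$ be the polynomial of degree less than $k$ which is closest to $f$ in $\Leb_2(U_Q)$. Transfer a fixed real orthonormal polynomial basis from the unit ball to each $U_Q$, restrict it to $Q\cap\Omega$, and divide it by a large constant. In this way we obtain functions $\phi_i$ and linear functionals $b_i$ with
\begin{equation}\label{e:Ph}
P_hf=\sum_{i=1}^{M_h}b_i(f)\phi_i,\qquad M_h\le Ch^{-d},\qquad\sum_{i=1}^{M_h}\abs{\phi_i}\le1.
\end{equation}
Each $\abs{b_i(f)}$ is at most a constant $C_0$ times the mean of $\abs{f}$ over the corresponding ball. The balls have bounded overlap. Hence Jensen's inequality gives
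\begin{equation}\label{e:Jensen}
\sum_{i=1}^{M_h}F(\abs{b_i(f)})\le Ch^{-d}\int_{\Omega}F(C_0\abs{f})\,\ud\rho
\end{equation}
for every convex nondecreasing $F:[0,\infty)\to[0,\infty)$, with $C$ independent of $F$.

\begin{definition}\label{d:modulus}
Let $\omega:(0,1]\to(0,\infty)$ satisfy
\begin{equation}\label{e:doubling}
\omega(h)\le\omega(h')\le(h'/h)^k\omega(h),\quad0<h\le h'\le1.
\end{equation}
We call $\omega$ a \emph{$\gamma$-modulus} of $\Banach$ if there is $\kappa>0$ such that, for each $h\in(0,1]$, some $(\gamma,\kappa)$-convex seminorm $\abs{\cdot}_h\le\norm{\cdot}_{\Banach}$ satisfies
\[
\norm{f-P_hf}_{\infty}\le\omega(h)\abs{f}_h,\quad\text{for all }f\in\Banach.
\]
In this case we put
\begin{equation}\label{e:eps}
\eps_{N,r}:=
\begin{cases}
\omega\big(N^{-1/d}\big)\,N^{-1/\gamma},&1\le r<\gamma,\\[1mm]
\omega\big((\log N/N)^{1/d}\big)\,(\log N/N)^{1/r},&\gamma\le r\le\infty.
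\end{cases}
\end{equation}
\end{definition}

It follows from~\eqref{e:doubling} that
\begin{equation}\label{e:eps-low}
\eps_{N,r}\ge\omega(1)N^{-k/d-1}.
\end{equation}

\begin{example}\label{ex:modulus}
Every uniformly convex $\Banach$ as above has a modulus. Indeed, by Pisier's theorem we may take for $\abs{\cdot}_h$ a fixed equivalent $(\gamma,\kappa)$-convex norm, and for $\omega$ a constant. Suppose in addition that the unit ball of $\Banach$ agrees on $\Omega$ with a bounded subset of the H\"older space $\Cont^{\alpha}(\Rd)$, and let $k>\alpha$. The operator $P_h$ is local, reproduces polynomials of degree less than $k$, and is uniformly bounded in the supremum norm. So Taylor's formula shows that $\omega(h)=Ch^{\alpha}$ is a $\gamma$-modulus.
\end{example}

\section{Optimal Recovery from Random Data Points}\label{s:main}

We begin with a lemma on random halves of a finite set. Let $S\subset\{1,\ldots,2N\}$ contain exactly one element of each pair $\{j,N+j\}$, where the $N$ choices are independent and fair.

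\begin{lemma}\label{l:swap}
Let $E_{\vm}\subseteq\{1,\ldots,2N\}$, $\vm\in\ZZ^n$, be fixed sets with $E_{\vzero}=\emptyset$. For $a\ge1$ put $\delta:=4ne^{-a}$ and
\[
W:=\sup_{\vm\in\ZZ^n}\Big(\tfrac12\#(E_{\vm}\setminus S)-\tfrac32\#(E_{\vm}\cap S)-a\norm{\vm}_{\ell_1}\Big).
\]
Then $\EE(W-w)_+\le\delta e^{\delta-w}$ for all $w\ge0$.
\end{lemma}

\begin{proof}
For a fixed set $E$, the expectation of $\exp\big(\frac12\#(E\setminus S)-\frac32\#(E\cap S)\big)$ is a product over the pairs. A factor equals $1$, $\frac12(e^{1/2}+e^{-3/2})$ or $e^{-1}$ when the pair has zero, one or two elements in $E$, respectively. All three numbers are at most $1$. Hence
\[
\EE e^W\le\sum_{\vm\in\ZZ^n}e^{-a\norm{\vm}_{\ell_1}}=\Big(\frac{1+e^{-a}}{1-e^{-a}}\Big)^n\le e^{\delta}.
\]
The term $\vm=\vzero$ shows that $W\ge0$, so that $(W-w)_+\le e^{-w}(e^W-1)$. Finally, $e^{\delta}-1\le\delta e^{\delta}$.
\end{proof}

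Next we prove the sampling inequality on which the paper rests.

\begin{lemma}\label{l:sampling}
Let $\omega$ be a $\gamma$-modulus of $\Banach$, let $1<r<\infty$, and let $\tau>0$. With probability at least $1-CN^{-\tau}$, random data points $X$ satisfy
\begin{equation}\label{e:sampling}
\norm{f}_r\le C\left(\norm{f}_{r,X}+\eps_{N,r}\norm{f}_{\Banach}\right),\quad\text{for all }f\in\Banach.
\end{equation}
\end{lemma}

\begin{proof}
If $r>\gamma$, then $\omega$ is also an $r$-modulus, with the same $\eps_{N,r}$. So we assume that $r\le\gamma$. We may also assume that $N$ is large, and we consider only $f$ with $\norm{f}_{\Banach}\le1$.

Write $\eps:=\eps_{N,r}$ and $\lambda_l:=\eps\beta^l$, with $\beta$ as in Lemma~\ref{l:round}. By~\eqref{e:eps-low} there is a positive integer $J\le C\log N$ with $\lambda_J\ge C_K$. For $l=1,\ldots,J$ let
\[
a_l:=\begin{cases}Al,&r<\gamma,\\AJ,&r=\gamma,\end{cases}
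\qquad h_l:=\Big(\frac{Ha_l}{N}\Big)^{1/d}.
\]
The constants $A,H\ge1$ will be chosen below, independently of $N$. For large $N$ we have $N^{-1/d}\le h_l\le1$.

\emph{Step 1: coding the level sets.}
Fix arbitrary points $\vx_1,\ldots,\vx_{2N}\in\Omega$. Let
\[
u_h(f):=\big((f-P_hf)(\vx_j)\big)_{j=1}^{2N}\in\CC^{2N}=\RR^{4N},
\]
and equip $V_h:=u_h(\Banach)$ with the quotient norm
\begin{equation}\label{e:quotient}
\norm{\vz}_{V_h}:=\omega(h)\inf\left\{\abs{g}_h:\ g\in\Banach,\ u_h(g)=\vz\right\}.
\end{equation}
This norm is $(\gamma,\kappa)$-convex, it dominates the $\ell_\infty$ norm of $\RR^{4N}$, and $\norm{u_h(f)}_{V_h}\le\omega(h)$.

If $r=\gamma$, all $h_l$ are equal and we apply Lemma~\ref{l:round} once. If $r<\gamma$, we apply it to each $V_{h_l}$ and keep only its $l$th level. In both cases we obtain maps $Z_l$ which do not depend on $f$, and vectors $\vm_l=\vm_l(f)\in\ZZ^{4N}$, such that every complex coordinate of $u_{h_l}(f)-Z_l(\vm_l)$ has modulus at most $3\lambda_l$.

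Next take $h=h_l$ in~\eqref{e:Ph}, and round the real and imaginary parts of $b_i(f)/\lambda_l$ toward zero. This gives a vector $\vm_l'=\vm_l'(f)$ of Gaussian integers, which we also view as an element of $\ZZ^{2M_{h_l}}$. The pair $(\vm_l,\vm_l')$ lies in $\ZZ^{n_l}$, where
\[
n_l:=4N+2M_{h_l}\le C_1N
\]
and $C_1\ge1$ does not depend on $A$ or $H$. For any $(\vm,\vm')\in\ZZ^{n_l}$ define
\[
E_{l,(\vm,\vm')}:=\Big\{j:\ \Big|Z_l(\vm)_j+\lambda_l\sum_im_i'\phi_i(\vx_j)\Big|>6\lambda_l\Big\}.
\]
This set is empty for the zero vector. For $(\vm,\vm')=(\vm_l,\vm_l')$, the number inside the modulus differs from $f(\vx_j)$ by at most $5\lambda_l$. Therefore
\begin{equation}\label{e:sandwich}
\{j:\abs{f(\vx_j)}>11\lambda_l\}\subseteq E_{l,(\vm_l,\vm_l')}\subseteq\{j:\abs{f(\vx_j)}>\lambda_l\}.
\end{equation}

\emph{Step 2: the cost of the codes.}
We claim that
\begin{equation}\label{e:cost}
\frac1N\sum_{l=1}^Ja_l\lambda_l^r\norm{\vm_l}_{\ell_1}\le C\eps^r,\qquad
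\frac1N\sum_{l=1}^Ja_l\lambda_l^r\norm{\vm_l'}_{\ell_1}\le\frac{C_2}{H}\norm{f}_r^r,
\end{equation}
where $C$ may depend on $A$ and $H$, but $C_2$ does not.

If $r<\gamma$, then Lemma~\ref{l:round} and~\eqref{e:doubling} give
\[
\norm{\vm_l}_{\ell_1}\le C\omega(h_l)^{\gamma}\lambda_l^{-\gamma}\le C(HAl)^{k\gamma/d}N\beta^{-\gamma l}.
\]
The first bound follows because $\sum_{l\ge1}l^{1+k\gamma/d}\beta^{(r-\gamma)l}<\infty$. If $r=\gamma$, then Lemma~\ref{l:round} bounds the first expression in~\eqref{e:cost} by $CAJ\omega(h_1)^{\gamma}/N$. This is at most $C\eps^{\gamma}$ by~\eqref{e:doubling} and $J\le C\log N$.

For the second bound we use $\lfloor t\rfloor\le(2t-1)_+$ for $t\ge0$. By~\eqref{e:Jensen},
\[
\norm{\vm_l'}_{\ell_1}\le2\sum_i\Big(\frac{2\abs{b_i(f)}}{\lambda_l}-1\Big)_+
\le Ch_l^{-d}\int_{\Omega}\Big(\frac{2C_0\abs{f}}{\lambda_l}-1\Big)_+\ud\rho.
\]
Now $a_lh_l^{-d}/N=1/H$. Since $r>1$, for all $t\ge0$ we have
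\[
\sum_l\lambda_l^r\Big(\frac{t}{\lambda_l}-1\Big)_+\le t\sum_{l:\,\lambda_l<t}\lambda_l^{r-1}\le Ct^r.
\]
This proves~\eqref{e:cost}.

\emph{Step 3: comparing two halves of the points.}
Let $W_l$ be the random variable of Lemma~\ref{l:swap} for the sets $E_{l,(\vm,\vm')}$ and $a=a_l$. It does not depend on $f$. By~\eqref{e:sandwich},
\begin{equation}\label{e:count}
\begin{split}
\#\{j\notin S:\abs{f(\vx_j)}>11\lambda_l\}\le{}&3\,\#\{j\in S:\abs{f(\vx_j)}>\lambda_l\}\\
&+2a_l\left(\norm{\vm_l}_{\ell_1}+\norm{\vm_l'}_{\ell_1}\right)+2W_l.
\end{split}
\end{equation}
For $0\le t\le\lambda_J$, and hence for $t=\abs{f(\vx_j)}$, we have
\[
t^r\le(11\beta)^r\Big(\eps^r+\sum_{l=1}^J\lambda_l^r\mathbf{1}_{\{t>11\lambda_l\}}\Big),\qquad
\sum_{l=1}^J\lambda_l^r\mathbf{1}_{\{t>\lambda_l\}}\le Ct^r.
\]
Fix $H\ge1$ with $2(11\beta)^rC_2/H\le1/2$. Put $w_l:=N\beta^{-(r+1)l}$, so that $N^{-1}\sum_l\lambda_l^rw_l\le C\eps^r$. We multiply~\eqref{e:count} by $\lambda_l^r/N$, sum over $l$, and use~\eqref{e:cost}. The result is
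\begin{equation}\label{e:halves}
\frac1N\sum_{j\notin S}\abs{f(\vx_j)}^r\le\frac12\norm{f}_r^r+\frac{C_3}{N}\sum_{j\in S}\abs{f(\vx_j)}^r+C_3\eps^r(1+\Upsilon),
\end{equation}
for all $f$ in the unit ball, where $\Upsilon:=N^{-1}\sum_{l=1}^J\beta^{rl}(W_l-w_l)_+$.

Fix $A\ge1$ with $8C_1e^{-A}\le\beta^{-(r+1)(\tau+1)}$. Since $a_l\ge Al$, we get
\[
\delta_l:=4n_le^{-a_l}\le\tfrac12N\beta^{-(r+1)(\tau+1)l}\le\tfrac12w_l.
\]
Lemma~\ref{l:swap} and the inequality $e^{-w/2}\le Cw^{-\tau}$ now bound the expectation over $S$:
\begin{equation}\label{e:Upsilon}
\EE_S\Upsilon\le\frac CN\sum_{l=1}^J\beta^{rl}\delta_lw_l^{-\tau}\le CN^{-\tau}\sum_{l\ge1}\beta^{-l}\le CN^{-\tau}.
\end{equation}
None of the constants depends on the points $\vx_1,\ldots,\vx_{2N}$.

\emph{Step 4: removing the second half.}
Let these $2N$ points now be independent with distribution $\rho$. Let $X$ consist of the first $N$ points and $X'$ of the others. Exchanging $\vx_j$ with $\vx_{N+j}$ does not change the joint distribution. So~\eqref{e:halves} and~\eqref{e:Upsilon} give
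\[
\EE\sup_{\norm{f}_{\Banach}\le1}\Big(\norm{f}_{r,X'}^r-\tfrac12\norm{f}_r^r-C_3\norm{f}_{r,X}^r-C_3\eps^r\Big)_+\le C\eps^rN^{-\tau}.
\]
The supremum is measurable because $\Banach$ is separable. By Jensen's inequality we may move the expectation over $X'$ inside, where it turns $\norm{f}_{r,X'}^r$ into $\norm{f}_r^r$. Markov's inequality then shows that, with probability at least $1-CN^{-\tau}$,
\[
\tfrac12\norm{f}_r^r\le C_3\norm{f}_{r,X}^r+(C_3+1)\eps^r,\quad\text{whenever }\norm{f}_{\Banach}\le1.
\]
This is~\eqref{e:sampling} by homogeneity.
\end{proof}

We can now state the strengthened representer theorem.

\begin{theorem}\label{t:main}
Let $\Banach$ be a uniformly convex and smooth right-sided reproducing kernel Banach space as in Section~\ref{s:RKBS}, with a $\gamma$-modulus $\omega$. Let $1\le r\le\infty$ and $\tau>0$, and let $\eps_{N,r}$ be given by~\eqref{e:eps}. With probability at least $1-CN^{-\tau}$, random data points $X$ have the following properties.
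\begin{enumerate}
\item[(i)] The minimum norm interpolants satisfy
\[
\norm{f-s_{f,X}}_r\le C\eps_{N,r}\norm{f}_{\Banach},\quad\text{for all }f\in\Banach.
\]
\item[(ii)] Let $1<r<\infty$. For all data values and all admissible $L$ and $R$, the support vector machine solution has a dual element $s_{D,L,R}^{\ast}=\sum_{j=1}^Nc_jK(\cdot,\vx_j)$, and for all $f\in\Banach$
\begin{equation}\label{e:posteriori}
\norm{f-s_{D,L,R}}_r\le C\left(\norm{f-s_{D,L,R}}_{r,X}+\eps_{N,r}\norm{f-s_{D,L,R}}_{\Banach}\right).
\end{equation}
If moreover $L(\vx,y,t)\ge\abs{y-t}^r/N$ and $R(t)\ge(\eps_{N,r}t)^r$, then
\begin{equation}\label{e:priori}
\norm{f-s_{D,L,R}}_r^r\le C\,T_{D,L,R}(f),\quad\text{for all }f\in\Banach.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
The function $g:=f-s_{f,X}$ vanishes on $X$, and $\norm{g}_{\Banach}\le2\norm{f}_{\Banach}$. So Lemma~\ref{l:sampling} gives (i) for $1<r<\infty$. For $r=1$ we use $\norm{g}_1\le\norm{g}_{3/2}$. For $r=\infty$ let $h:=(\log N/N)^{1/d}$. By~\eqref{e:Ph} and~\eqref{e:Jensen},
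\[
\norm{g}_{\infty}\le\max_i\abs{b_i(g)}+\omega(h)\norm{g}_{\Banach}\le Ch^{-d/\gamma}\norm{g}_{\gamma}+\omega(h)\norm{g}_{\Banach},
\]
and the case $r=\gamma$ bounds this by $C\omega(h)\norm{f}_{\Banach}$.

In (ii), the form of the dual element is Theorem~\ref{t:FHY}, and~\eqref{e:posteriori} is Lemma~\ref{l:sampling}. Under the lower bounds on $L$ and $R$, the triangle inequality shows that each of the two terms in the parentheses in~\eqref{e:posteriori} is at most
\[
T_{D,L,R}(f)^{1/r}+T_{D,L,R}(s_{D,L,R})^{1/r}\le2\,T_{D,L,R}(f)^{1/r}.
\]
This proves~\eqref{e:priori}.
\end{proof}

\begin{remark}
The exponent $1/\gamma$ and the change at $r=\gamma$ are sharp for every $\gamma\ge2$. For an integer $m>d/\gamma$, the Sobolev space $W_{\gamma}^m(\Rd)$ has the $\gamma$-modulus $Ch^{m-d/\gamma}$ by the Bramble--Hilbert lemma. On convex domains the resulting bounds in (i) are the exact orders found in \cite[Corollary~2]{KS}.
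\end{remark}

\begin{remark}
The data need not come from $\Banach$. Let $y_j=f_0(\vx_j)$ with $\norm{f_0}_r<\infty$, and take $L(\vx,y,t)=\abs{y-t}^r/N$ and $R(t)=(\lambda t)^r$ with $\lambda\ge\eps_{N,r}$. The SVM with infinitely many data minimizes
\[
T_{\infty}(f):=\norm{f_0-f}_r^r+\lambda^r\norm{f}_{\Banach}^r=\EE\,T_{D,L,R}(f).
\]
By~\eqref{e:priori}, $T_{\infty}(s_{D,L,R})\le C(T_{\infty}(f)+T_{D,L,R}(f))$ for all $f\in\Banach$. Markov's inequality gives $T_{\infty}(s_{D,L,R})\le C\delta^{-1}\min T_{\infty}$ with probability at least $1-\delta-CN^{-\tau}$, for $0<\delta<1$. Thus the function with $N$ coefficients also solves the continuous problem up to a constant factor.
\end{remark}

If the data contain independent noise, the least squares loss averages it out.

\begin{corollary}\label{c:noise}
Let $\Banach$ be as in Theorem~\ref{t:main} with $\gamma=2$. Let $y_j=f(\vx_j)+\eta_j$ at random data points, where $f\in\Banach$ and the real random variables $\eta_j$ are independent of each other and of $X$, with mean zero and variance at most $\sigma^2$. Let $(\log N/N)^{1/d}\le h\le1$, and choose $L(\vx,y,t)=\abs{y-t}^2/N$ and $R(t)=\lambda^2t^2$ with $\lambda:=\omega(h)h^{d/2}$. Then
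\[
\EE\norm{f-s_{D,L,R}}_2^2\le C\Big(\omega(h)^2h^d\norm{f}_{\Banach}^2+\frac{\sigma^2}{Nh^d}\Big).
\]
\end{corollary}

\begin{proof}
Put $\Lambda(g):=N^{-1}\sum_j\eta_j\operatorname{Re}g(\vx_j)$ and
\[
\zeta_1:=\Big(\sum_i\Lambda(\phi_i)^2\Big)^{1/2},\qquad
\zeta_2:=\frac{1}{\omega(h)}\sup_{\norm{g}_{\Banach}\le1}\Lambda(g-P_hg).
\]
By the Cauchy--Schwarz inequality and~\eqref{e:Jensen},
\begin{equation}\label{e:noise}
\Lambda(g)\le Ch^{-d/2}\left(\zeta_1\norm{g}_2+\zeta_2\lambda\norm{g}_{\Banach}\right),\quad g\in\Banach.
\end{equation}
We have $\EE\zeta_1^2\le\sigma^2/N$ because $\sum_i\phi_i^2\le1$.

To estimate $\zeta_2$, fix $X$. Let $V\subseteq\RR^N$ consist of the vectors $(\operatorname{Re}(g-P_hg)(\vx_j))_{j=1}^N$, normed as in~\eqref{e:quotient}. For $\gamma=2$, the function $\Psi$ in~\eqref{e:Psi} is one quarter of the squared dual norm. Hence $\zeta_2^2\le4N^{-2}\Psi(\eta_1,\ldots,\eta_N)$. We insert the $\eta_j$ one at a time into~\eqref{e:smooth}. The linear terms have mean zero and the supremum equals $\eta_j^2/(4\kappa')$. Therefore $\EE\zeta_2^2\le C\sigma^2/N$.

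Now let $s:=s_{D,L,R}$, $g:=s-f$ and $\Theta^2:=\norm{g}_{2,X}^2+\lambda^2\norm{g}_{\Banach}^2$. The inequality $T_{D,L,R}(s)\le T_{D,L,R}(f)$ reads
\[
\norm{g}_{2,X}^2+\lambda^2\norm{s}_{\Banach}^2\le\lambda^2\norm{f}_{\Banach}^2+2\Lambda(g),
\]
so that $\Theta^2\le4\lambda^2\norm{f}_{\Banach}^2+4\Lambda(g)$. Since $\lambda\ge\eps_{N,2}$, on the event of Lemma~\ref{l:sampling} we have $\norm{g}_2\le C\Theta$. There~\eqref{e:noise} yields
\[
\norm{g}_2^2\le C\Theta^2\le C\left(\lambda^2\norm{f}_{\Banach}^2+h^{-d}(\zeta_1^2+\zeta_2^2)\right).
\]
The complementary event depends only on $X$. On it we use $\norm{g}_2\le C_K\norm{g}_{\Banach}$ and $\lambda^2\norm{s}_{\Banach}^2\le\lambda^2\norm{f}_{\Banach}^2+N^{-1}\sum_j\eta_j^2$. Its contribution is thus at most $CN^{-\tau}(\norm{f}_{\Banach}^2+\sigma^2/\lambda^2)$. For $\tau:=2k/d+3$ we have $N^{-\tau}\le C\lambda^2/N$ by~\eqref{e:eps-low}, which completes the proof.
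\end{proof}

\section{Reproducing Kernel Banach Spaces Induced by Positive Definite Functions}\label{s:PDF}

We recall the construction of \cite[Section~5]{FHY}. Let $1<p,q<\infty$ be conjugate exponents. Let $\Phi\in\Cont(\Rd)\cap\Leb_1(\Rd)$ be positive definite with
\begin{equation}\label{e:Phi}
\hat{\Phi}>0,\qquad\hat{\Phi}^{\min\{p,q\}-1}\in\Leb_1(\Rd),
\end{equation}
where the Fourier transform is normalized to be unitary. The space $\Banach_{\Phi}^p(\Rd)$ consists of the continuous slowly increasing functions $f$ whose Fourier transform is a function with
\[
\norm{f}_{\Banach_{\Phi}^p(\Rd)}:=\Big((2\pi)^{-d/2}\int_{\Rd}\frac{\abs{\hat f(\vxi)}^q}{\hat{\Phi}(\vxi)}\ud\vxi\Big)^{1/q}<\infty.
\]
By \cite[Theorem~5.1]{FHY} it is a uniformly convex and smooth RKBS with kernel $\Phi(\vx-\vy)$. The measure $\ud\nu:=(2\pi)^{-d/2}\hat{\Phi}^{p-1}\ud\vxi$ is finite. With $g_f:=\hat f/\hat{\Phi}^{p-1}$ we have
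\begin{equation}\label{e:feature}
f(\vx)=\int_{\Rd}g_f(\vxi)e^{i\vx^T\vxi}\ud\nu(\vxi),\qquad\norm{f}_{\Banach_{\Phi}^p(\Rd)}=\norm{g_f}_{\Leb_q(\nu)}.
\end{equation}
So the space is separable and $C_K\le\nu(\Rd)^{1/p}$. For any fixed $k\ge1$ we define
\[
\chi_h(\vxi):=\min\{1,h\abs{\vxi}\}^k,\qquad\omega_{\Phi}(h):=\norm{\chi_h}_{\Leb_p(\nu)},
\]
where $\abs{\vxi}$ is the Euclidean norm.

For $p<2$ the norm in~\eqref{e:feature} is only $(q,1)$-convex, with $q>2$. Because Definition~\ref{d:modulus} lets the seminorm depend on $h$, we can still use $\gamma=2$.

\begin{theorem}\label{t:PDF}
Let $1<p<\infty$ and let $\Phi$ satisfy~\eqref{e:Phi}. Then a constant multiple of $\omega_{\Phi}$ is a $2$-modulus of $\Banach_{\Phi}^p(\Rd)$. Consequently the support vector machine solution in $\Banach_{\Phi}^p(\Rd)$ has the explicit representation~\eqref{e:explicit}, and all conclusions of Theorem~\ref{t:main} hold with
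\[
\eps_{N,r}=
\begin{cases}
\omega_{\Phi}\big(N^{-1/d}\big)\,N^{-1/2},&1\le r<2,\\[1mm]
\omega_{\Phi}\big((\log N/N)^{1/d}\big)\,(\log N/N)^{1/r},&2\le r\le\infty.
\end{cases}
\]
Corollary~\ref{c:noise} applies as well.
\end{theorem}

\begin{proof}
The representation is \cite[Theorem~5.4]{FHY}. Condition~\eqref{e:doubling} holds for $\chi_h(\vxi)$ at each $\vxi$, and hence for $\omega_{\Phi}$. Let $e_{\vxi}(\vx):=e^{i\vx^T\vxi}$. Taylor's formula for $h\abs{\vxi}\le1$, and the uniform boundedness of $P_h$ otherwise, give $\norm{e_{\vxi}-P_he_{\vxi}}_{\infty}\le C\chi_h(\vxi)$. By~\eqref{e:feature} and Fubini's theorem,
\begin{equation}\label{e:residual}
\norm{f-P_hf}_{\infty}\le C\int_{\Rd}\abs{g_f}\chi_h\,\ud\nu.
\end{equation}

Let $p\ge2$. By H\"older's inequality the integral is at most $\omega_{\Phi}(h)\norm{g_f}_{\Leb_q(\nu)}$. We take $\abs{f}_h:=\norm{g_f}_{\Leb_q(\nu)}$, which is $(2,q-1)$-convex.

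Let $p<2$. We take the Hilbert seminorm
\[
\abs{f}_h:=\Big(\int_{\Rd}\abs{g_f}^2\Big(\frac{\chi_h}{\omega_{\Phi}(h)}\Big)^{2-p}\ud\nu\Big)^{1/2}.
\]
H\"older's inequality with exponents $q/2$ and $p/(2-p)$ gives $\abs{f}_h\le\norm{g_f}_{\Leb_q(\nu)}$. Writing $\chi_h=\chi_h^{1-p/2}\chi_h^{p/2}$ and using the Cauchy--Schwarz inequality, we bound the integral in~\eqref{e:residual} by $\omega_{\Phi}(h)\abs{f}_h$.

In both cases $C\omega_{\Phi}$ is a $2$-modulus. The factor $C$ can be absorbed into the constant of~\eqref{e:sampling}, and hence into those of Theorem~\ref{t:main}.
\end{proof}

\section{Examples for Mat\'ern Functions}\label{s:Matern}

The Mat\'ern function $G_{\theta,n}$ with shape parameter $\theta>0$ and degree $n$ has the Fourier transform $\hat G_{\theta,n}(\vxi)=(\theta^2+\abs{\vxi}^2)^{-n}$. Condition~\eqref{e:Phi} means that $n(\min\{p,q\}-1)>d/2$. Throughout this section we assume it and put
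\[
\Banach:=\Banach_{G_{\theta,n}}^p(\Rd),\qquad\alpha:=\frac{2n}{q}-\frac dp>0.
\]
We choose $k>\alpha$. Since $2n(p-1)=\alpha p+d$, splitting the integral at $\abs{\vxi}=1/h$ gives $\omega_{G_{\theta,n}}(h)\asymp h^{\alpha}$.

For a finite set $X\subset\Omega$ let
\[
e_r(X):=\sup\left\{\norm{f}_r:\ \norm{f}_{\Banach}\le1,\ f|_X=0\right\}.
\]
If $f|_X=0$, then $f$ and $-f$ produce the same data. So every method which uses only values on $X$ has error at least $e_r(X)$ on the unit ball of $\Banach$.

All our lower bounds use one family of test functions. Fix a cube $\vx_0+[0,\ell]^d\subset\Omega$ with $\ell\le1$, and a real function $0\neq\psi\in\Cont_c^{\infty}((0,1)^d)$. Divide the cube into $M^d$ open cells of side $h:=\ell/M$, indexed by $I_M:=\{0,\ldots,M-1\}^d$. For $a\in\CC^{I_M}$ let
\[
f_a(\vx):=\sum_{\vz\in I_M}a_{\vz}\psi\Big(\frac{\vx-\vx_0}{h}-\vz\Big),\qquad
\hat a(\vt):=\sum_{\vz\in I_M}a_{\vz}e^{-i\vz^T\vt}.
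\]
We write $\norm{\hat a}_{\Leb_q}$ for the norm with respect to normalized measure on $[0,2\pi]^d$. Since $\abs{\hat f_a(\vxi)}=h^d\abs{\hat{\psi}(h\vxi)\hat a(h\vxi)}$, we have
\[
\norm{f_a}_{\Banach}^q\le Ch^{dq-d-2n}\int_{\Rd}(1+\abs{\vt}^2)^n\abs{\hat{\psi}(\vt)}^q\abs{\hat a(\vt)}^q\ud\vt.
\]
Here $dq-d-2n=-\alpha q$, the function $\hat a$ is periodic, and $\hat{\psi}$ decays rapidly. Hence
\begin{equation}\label{e:bump}
\norm{f_a}_{\Banach}\le CM^{\alpha}\norm{\hat a}_{\Leb_q},\qquad\norm{f_a}_r\asymp M^{-d/r}\norm{a}_{\ell_r}.
\end{equation}
We call a cell \emph{empty} if it contains no point of $X$. If $a\neq0$ is supported on empty cells, then
\begin{equation}\label{e:fool}
e_r(X)\ge cM^{-\alpha-d/r}\,\frac{\norm{a}_{\ell_r}}{\norm{\hat a}_{\Leb_q}}.
\end{equation}

\begin{theorem}\label{t:Matern}
Let $1<p<\infty$ and $1\le r\le\infty$. For random data points and large $N$,
\[
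\EE\sup_{\norm{f}_{\Banach}\le1}\norm{f-s_{f,X}}_r\asymp\EE\,e_r(X)\asymp
\begin{cases}
N^{-\alpha/d-1/2},&1\le r<2,\\[1mm]
(\log N/N)^{\alpha/d+1/r},&2\le r\le\infty.
\end{cases}
\]
Moreover, $e_r(X)\ge cN^{-\alpha/d-1/2}$ for every set $X$ of $N$ points. Thus for $r<2$ no method and no choice of points has a better order.
\end{theorem}

\begin{proof}
The supremum on the left lies between $e_r(X)$ and $2C_K$. So the upper bounds follow from Theorem~\ref{t:PDF} with $\tau$ large.

Let $X$ be any set of $N$ points and $M:=\lceil(2N)^{1/d}\rceil$. At least $N$ cells are empty. Put independent random signs on $N$ of them, and zero elsewhere. By Khintchine's inequality some choice of signs has $\norm{\hat a}_{\Leb_q}\le CN^{1/2}$. Now~\eqref{e:fool} gives $e_r(X)\ge cN^{-\alpha/d-1/2}$.

Finally, let $X$ be random and $r\ge2$. Choose $M\asymp(N/\log N)^{1/d}$ so that each cell has $\rho$-measure at most $\log N/(4N)$. Each cell is then empty with probability at least $N^{-1/2}$, so the expected number of empty cells tends to infinity. These events are pairwise negatively correlated, because $(1-s-t)^N\le(1-s)^N(1-t)^N$ for cells of measures $s$ and $t$. Hence the variance of the number of empty cells is at most its mean. By Chebyshev's inequality there is an empty cell with probability tending to one. Its indicator $a$ gives $e_r(X)\ge cM^{-\alpha-d/r}$ in~\eqref{e:fool}.
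\end{proof}

\begin{remark}
The condition on $R$ in Theorem~\ref{t:main} is therefore sharp too. Take zero data values, $L(\vx,y,t)=\abs{y-t}^r/N$ and $R(t)=(\lambda t)^r$. Then $s_{D,L,R}=0$, and~\eqref{e:priori} forces $\lambda\ge c\,e_r(X)$.
\end{remark}

\begin{corollary}\label{c:minimax}
Let $1<p<\infty$, and let the noise in Corollary~\ref{c:noise} be Gaussian with fixed variance $\sigma^2>0$. For $h:=N^{-1/(2\alpha+2d)}$ the support vector machine of that corollary satisfies
\[
\sup_{\norm{f}_{\Banach}\le1}\EE\norm{f-s_{D,L,R}}_2^2\asymp
\inf_{\tilde f}\sup_{\norm{f}_{\Banach}\le1}\EE\norm{f-\tilde f}_2^2\asymp N^{-\frac{2\alpha+d}{2\alpha+2d}},
\]
where the infimum is over all estimators based on $D$.
\end{corollary}

\begin{proof}
The upper bound is Corollary~\ref{c:noise}. For the lower bound we use Assouad's method (see \cite[Chapter~2]{Tsybakov}). Let $M:=\lceil N^{1/(2\alpha+2d)}\rceil$ and $\mu:=\delta M^{-\alpha-d/2}$, with a small constant $\delta>0$. Consider the targets $\mu f_a$ with $a$ uniformly distributed on $\{-1,1\}^{I_M}$.

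If two sign vectors differ in one place, the laws of the data have Kullback--Leibler divergence at most $CN\mu^2M^{-d}\le C\delta^2$. For small $\delta$ their total variation distance is at most $1/2$ by Pinsker's inequality. So, averaged over $a$, any estimator has expected squared error at least $c\mu^2M^{-d}$ on each cell. In total this is at least $c_1\mu^2$, with $c_1$ independent of $\delta$.

Projecting the values of the estimator onto the disk of radius $\mu\max\abs{\psi}$ does not increase these errors, and makes each of them at most $C\mu^2$. By~\eqref{e:bump} and the inequalities of Khintchine and Markov, the proportion of $a$ with $\norm{\mu f_a}_{\Banach}>1$ is at most $C\delta$. Hence, for small $\delta$, some target in the unit ball has expected squared error at least $c_1\mu^2/2$.
\end{proof}

For $p>2$ we now compare these results with Hilbert space methods and with other choices of points.

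\begin{theorem}\label{t:compare}
Let $2<p<\infty$.
\begin{enumerate}
\item[(i)] For every subspace $V\subset\Leb_2(\Omega)$ of dimension at most $N$, there is $f$ with $\norm{f}_{\Banach}\le1$ and $\inf_{g\in V}\norm{f-g}_2\ge cN^{-\alpha/d-1/p}$.
\item[(ii)] If $X=(\vx_0+(\ell/M)\ZZ^d)\cap\Omega$ is a grid with $N$ points, then $e_r(X)\ge cN^{-\alpha/d-1/p}$ for all $r$.
\item[(iii)] If $2\le r<p$, then $N^{\alpha/d+1/r}\inf_{\#X=N}e_r(X)\to\infty$ as $N\to\infty$. For $r=2$ this quantity is at least $c(\log N)^{\vartheta}$, where $\vartheta>0$ depends only on $p$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the standard bound $\norm{\sum_{j=0}^{J-1}e^{ijt}}_{\Leb_q}\le CJ^{1/p}$ for the Dirichlet kernel.

(i) Let $M:=\lceil(2N)^{1/d}\rceil$. For $\vw\in I_M$ take $a_{\vz}:=e^{2\pi i\vw^T\vz/M}$. The resulting $M^d\ge2N$ functions $f_a$ are orthogonal with respect to Lebesgue measure, and have a common $\Leb_2$ norm independent of $M$. By~\eqref{e:bump} their norms in $\Banach$ are at most $CM^{\alpha+d/p}$. The orthogonal projection onto $V$ has trace at most $N$. So it retains at most half of the squared $\Leb_2$ norm of one of these functions.

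(ii) All cells are empty and $N\asymp M^d$. Take $a\equiv1$ in~\eqref{e:fool}.

(iii) Let $M:=\lceil(2N)^{1/d}\rceil$. In some row of $M$ cells parallel to the first axis, the empty cells form a set $E_0\subseteq\{0,\ldots,M-1\}$ with $\#E_0\ge M/2$. For $a$ supported on this row, $\abs{\hat a}$ depends on a single variable $t$. By Szemer\'edi's theorem~\cite{Szemeredi}, $E_0$ contains an arithmetic progression of any prescribed length $J$ once $M$ is large enough. Its indicator has $\norm{a}_{\ell_r}/\norm{\hat a}_{\Leb_q}\ge cJ^{1/r-1/p}$. The first claim follows from~\eqref{e:fool}.

For $r=2$ we use a Hilbert cube in $E_0$, a familiar tool in the theory of $\Lambda(p)$ sets (see~\cite{Hare}). We choose integers $u_1,u_2,\ldots$ and put $E_{j+1}:=E_j\cap(E_j-u_{j+1})$. We require that neither $u_{j+1}$ nor $2u_{j+1}$ has the form $\sum_{i\le j}m_iu_i$ with integers $\abs{m_i}\le2$. This excludes at most $2\cdot5^j$ values. Now
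\[
\sum_{\abs{u}<M}\#\big(E_j\cap(E_j-u)\big)=(\#E_j)^2.
\]
If $\#E_j\ge4\cdot5^j$, the excluded values contribute at most half of this sum, and we can achieve $\#E_{j+1}\ge(\#E_j)^2/(4M)$. By induction $\#E_j\ge4M\,8^{-2^j}$, and the construction continues as long as $40^{2^j}\le M$. It ends with a nonempty set $E_J$, where $2^J\ge c\log M$.

Choose $z\in E_J$. The $2^J$ points $z+\sum_jm_ju_j$ with $m_j\in\{0,1\}$ are distinct and lie in $E_0$. Their indicator $a$ satisfies
\[
\norm{a}_{\ell_2}=2^{J/2},\qquad\abs{\hat a(t)}^2=2^J\prod_{j=1}^J(1+\cos u_jt).
\]
Since $1<q<2$, Taylor's formula gives $(1+s)^{q/2}\le1+\frac q2s-c_qs^2$ on $[-1,1]$, with $c_q:=q(2-q)/32$. By the choice of the $u_j$, the mean of $\prod_j(1+\frac q2\cos u_jt-c_q\cos^2u_jt)$ is the product of the means. Therefore
\[
\norm{\hat a}_{\Leb_q}\le2^{J/2}(1-c_q/2)^{J/q},
\]
and~\eqref{e:fool} gives the claim with $\vartheta:=-q^{-1}\log_2(1-c_q/2)$.
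\end{proof}

By (ii), no estimate in terms of the fill distance alone can give Theorem~\ref{t:Matern} when $p>2$ and $r<p$. By (iii), the loss at $r=2$ is not caused only by the gaps between random points, since no set of points avoids a power of the logarithm. The exact order for the best deterministic points with $2\le r<p$ remains open.

As a concrete case take $p=4$ and $n>3d/2$, so that $\alpha=3n/2-d/4$. By \cite[Section~6]{FHY}, the SVM solution is the finite sum
\[
s_{D,L,R}(\vx)=\sum_{j_1,j_2,j_3=1}^Nc_{j_1}\overline{c_{j_2}}c_{j_3}\,G_{\theta,3n}(\vx-\vx_{j_1}+\vx_{j_2}-\vx_{j_3}).
\]
Take exact data at random points, the least squares loss, and $R(t)=(\eps_{N,2}t)^2$. By Theorem~\ref{t:PDF}, with high probability the $\Leb_2$ error of this sum on the unit ball of $\Banach_{G_{\theta,n}}^4(\Rd)$ is at most
\[
C\,(\log N/N)^{\frac{3n}{2d}+\frac14}.
\]
In any fixed RKHS, the SVM solution lies in a space of dimension at most $N$ determined by the data points. By Theorem~\ref{t:compare}(i), its error on the same ball is at least $cN^{-3n/(2d)}$, whatever kernel, loss, regularization and points are used.

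\end{document}
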